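# Non-existence and failure of localization for a nonlocal optimal control problem with polyconvex equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems whose states are equilibria of an energy depending on a nonlocal gradient of order $s\in(0,1)$ and horizon $\delta>0$. For maps from $\mathbb R^n$ to $\mathbb R^m$ with $n\ge3$ and $m\ge10$, we construct a smooth, strongly polyconvex density of quadratic growth with the following property. For all $s$ and $\delta$, smooth equilibria whose loads tend to zero in $L^2$ approximate every smooth target that is supported farther than $3\delta$ from the boundary and has nonlocal gradient bounded by one. If $m<9(n+1)$, the first nine components of the target must vanish. For the classical gradient, the Knops–Stuart argument rules out this behavior.

Consequently, if the admissible controls contain an $L^\infty$-ball about zero, the tracking problem for such a nonzero target has no solution. On star-shaped Lipschitz domains, its value does not converge to that of the local problem for regular equilibria as $s\to1^-$ or $\delta\to0^+$. For small targets, both failures persist when the equilibria must also be $\epsilon$-quasi-minimizers.

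## 1. Introduction

This paper concerns nonlocal optimal control problems whose constraint is an equilibrium equation:

$$
\begin{cases}
\min\{\mathcal F(u,g)\ |\ (u,g)\in H^{s,2,\delta}_0(\Omega_{-\delta};\mathbb R^m)\times Z_{\rm ad}\},\\
-\operatorname{div}^s_\delta DW(D^s_\delta u)=g\quad\text{in }\Omega_{-\delta}.
\end{cases}\tag{1.1}
$$

Here $\Omega\subset\mathbb R^n$ is bounded, $D^s_\delta$ is the nonlocal gradient of [1], $Z_{\rm ad}$ is a set of loads, and $\mathcal F$ is a tracking cost. Precise definitions are given in Section 2.

For the nonlocal $p$-Laplacian, Cueto and Siktar [5] proved that such problems have solutions and that they localize. For polyconvex and quasiconvex energies they replaced the equation by global minimization, and Siktar [12] replaced it by minimization up to a tolerance $\epsilon$. The concluding section of [12] proposes admitting equilibria instead. This raises two questions: do optimal controls still exist, and is the local problem still the limit of the nonlocal ones?

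We show that both answers are negative in general, even for regular states. For $n\ge3$ and $m\ge10$ we construct one smooth, strongly polyconvex $W$ with bounded second derivatives, independent of $s$, $\delta$ and $\Omega$, for which the following holds.

- **Nonlocal equilibria are flexible** (Theorem 4.4). Let $\bar u\in C_c^\infty(\Omega_{-3\delta};\mathbb R^m)$ satisfy $|D^s_\delta\bar u|\le1$. If $m<9(n+1)$, let its first nine components vanish. Then $\bar u$ is an $L^2$-limit of $C_c^\infty$ equilibria whose nonlocal gradients are uniformly bounded and whose loads tend to zero in $L^2$. If the nonlocal gradients are only required to lie in $L^\infty\cap W^{1,1}$, the loads can be taken to tend to zero uniformly.
- **Local equilibria are rigid** (Proposition 5.3). On a star-shaped Lipschitz domain, local equilibria of the same regularity satisfy $\|u\|_{L^2}\le C\|g\|_{L^2}$. This is the argument of Knops and Stuart [9] with a body force added.
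- **Existence and localization fail** (Theorems 5.1 and 5.4). Suppose $Z_{\rm ad}$ contains an $L^\infty$-ball about zero and the target is nonzero and as above. Then the value of (1.1) is zero and is not attained. On a star-shaped Lipschitz domain, the local value over regular equilibria is positive. For targets that are small relative to $\epsilon$, adding the constraint of [12] changes neither conclusion.

The papers [5, 12] take $m=n$, so our results apply to their setting when $n\ge10$.

The difference between the two gradients arises as follows. One has $D^s_\delta u=\nabla(Q*u)$, where convolution with $Q$ gains $1-s$ derivatives [1, 3]. A nonlocal load in $L^2$ therefore corresponds to a classical load in $H^{s-1}$. Theorem 4.3 shows that the Knops–Stuart estimate fails, already on $C_c^\infty$, if $L^2$ is replaced by any negative Sobolev space.

The closest earlier results are those of Müller and Šverák [11] and Székelyhidi [15]. Using convex integration, they found nowhere $C^1$ Lipschitz equilibria of strongly quasiconvex and strongly polyconvex energies, respectively, with $m=n=2$. The solutions in [11] can have compact support. Such solutions cannot be regular, or even stationary under inner variations [9, 16]. The underlying $T_N$ configurations are also unavailable for stationary points of strictly polyconvex energies [7].

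Our construction does not use laminates. We design $W$ to admit explicit smooth solutions, called *walls*, which oscillate along a hyperplane and decay exponentially away from it. Walls can be stacked with any sufficiently large spacing, and a stack carries a mean stress. By tapering the walls and spreading them apart, we localize a stack while keeping the load bounded in some $L^q$.

Several tools are borrowed. The extension lemma in Subsection 3.1 follows the convex one of Mooney and Savin [10], and a related polyconvex version appears in Guerra and Tione [8]. Building counterexamples from smooth periodic gradients in a large target space goes back to Šverák [14]. We also use slow modulation in the sense of Whitham [17] and the disjoint tubes of Daneri and Székelyhidi [6].

The paper proceeds as follows. Section 2 fixes notation and states the control problem. Section 3 constructs $W$, and Section 4 proves the approximation theorems. Section 5 treats existence and the two localization limits. Section 6 lists open problems.

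## 2. Preliminaries

### 2.1. Notation

Throughout, $n\ge3$ and $m\ge10$. The set $\Omega\subset\mathbb R^n$ is bounded and open, and $\Omega_{-\delta}:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>\delta\}$.

Let $w_\delta\in C_c^\infty(B(0,\delta))$ be nonnegative, radial, radially nonincreasing, and equal to a positive constant near the origin. Set $\rho(x):=w_\delta(x)|x|^{-(n-1+s)}$ and

$$
D^s_\delta u(x):=\int_{B(x,\delta)}\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,\rho(x-y)\,dy .
$$

The normalizing constant is absorbed into $w_\delta$ and matters only in Subsection 5.3.

For $1\le j\le\lfloor m/9\rfloor$, the **$j$-th block** of a vector or matrix consists of the components or rows $9j-8,\dots,9j$. It is denoted by a superscript $(j)$. Our targets $v$ will satisfy

$$
m\ge9(n+1)\qquad\text{or}\qquad v^{(1)}\equiv0.\tag{2.1}
$$

### 2.2. Functional analytic framework

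The space $H^{s,2,\delta}(\Omega;\mathbb R^m)$ is the closure of $C_c^\infty(\mathbb R^n;\mathbb R^m)$ under the norm $\|u\|_{L^2(\Omega+B(0,\delta))}+\|D^s_\delta u\|_{L^2(\Omega)}$. We write $X:=H_0^{s,2,\delta}(\Omega_{-\delta};\mathbb R^m)$ for the subspace of functions vanishing outside $\Omega_{-\delta}$.

The following facts are from [1, 2, 3]; see also [4, Subsection 2.2].

**Proposition 2.1 (Translation to classical gradients).** *Let $Q(x):=\int_{|x|}^\infty\rho(re_1)\,dr/r$.*

1. *$Q$ is nonnegative and compactly supported in $B(0,\delta)$. It satisfies $Q(x)\le C|x|^{-(n-1+s)}$ and $\|Q\|_{L^1}=\|\rho\|_{L^1}/n$, and $D^s_\delta u=\nabla(Q*u)$.*
2. *$\widehat Q$ is smooth and comparable to $(1+|\xi|)^{s-1}$, and $|\partial^\alpha\widehat Q(\xi)|\le C_\alpha(1+|\xi|)^{s-1-|\alpha|}$.*
3. *$\|u\|_{L^2}\le C\|D^s_\delta u\|_{L^2}$ for $u\in X$.*

Thus every $u\in X$ belongs to $H^s(\mathbb R^n)$ and satisfies $Q*u\in H^1_0(\Omega)$. Conversely, $H^s$ functions with compact support in $\Omega_{-\delta}$ belong to $X$.

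Let $\mathcal P$ be the Fourier multiplier with symbol $1/\widehat Q$. This is a symbol of order $1-s$. Hence, away from the origin, the kernel of $\mathcal P$ is smooth and rapidly decreasing together with all its derivatives [13, Chapter VI, §4].

### 2.3. Notions of convexity, energies, and equilibria

A function on $\mathbb R^{m\times n}$ is **polyconvex** if it is a convex function of the minors. We call $W$ **strongly polyconvex** if $W-c|\cdot|^2$ is polyconvex for some $c>0$. Such a $W$ is convex along rank-one lines. If also $W(0)=0$, then for bounded open $U$,

$$
\int_UW(\nabla v)\,dx\ge c\int_U|\nabla v|^2\,dx\qquad\text{for all }v\in H^1_0(U;\mathbb R^m).\tag{2.2}
$$

For smooth $W$ with bounded second derivatives and $g\in L^2(\Omega;\mathbb R^m)$, the energy is

$$
\mathcal W_g^{\delta,s}(u):=\int_\Omega W(D^s_\delta u)-g\cdot u\,dx.
$$

**Definition 2.2 (Equilibria).** A pair $(u,g)\in X\times L^2(\Omega;\mathbb R^m)$ is an **equilibrium pair** if

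$$
\int_\Omega DW(D^s_\delta u):D^s_\delta\varphi\,dx=\int_\Omega g\cdot\varphi\,dx\qquad\text{for all }\varphi\in X.\tag{2.3}
$$

It is **regular** if $D^s_\delta u\in L^\infty(\Omega)\cap W^{1,1}(\Omega)$, and **smooth** if $u\in C_c^\infty(\Omega_{-\delta};\mathbb R^m)$.

### 2.4. Cost functional and nonlocal problem formulation

**Assumption 2.3 (Controls).** The set $Z_{\rm ad}\subset L^2(\Omega;\mathbb R^m)$ contains $\{\|g\|_{L^\infty}\le c\}$ for some $c>0$.

Box constraints with zero strictly inside the box are an example. Given $\Lambda>0$ and a target $u_{\rm des}$, let

$$
\mathcal F_{\delta,s}(u,g):=\int_\Omega|u-u_{\rm des}|^2+\big(|D^s_\delta u|-R\big)_+^2+\Lambda|g|^2\,dx,
$$

where $R$ is the constant of Theorem 4.4. The middle term provides the coercivity assumed in [12]. All results also hold without it.

**Problem 2.4 (Nonlocal problem with equilibrium constraint).** Fix $\epsilon\in(0,\infty]$. Minimize $\mathcal F_{\delta,s}$ over the equilibrium pairs with

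$$
g\in Z_{\rm ad},\qquad\mathcal W^{\delta,s}_g(u)\le\inf_X\mathcal W_g^{\delta,s}+\epsilon .
$$

The case $\epsilon=\infty$ is (1.1).

## 3. Construction of the energy density

### 3.1. Polyconvex extension

Let $\Gamma$ be a compact set of matrices and let $f$ be smooth near $\Gamma$. Let $L$ be a linear combination of $2\times2$ minors, and put

$$
\mathcal E_L(A,B):=f(B)-f(A)-Df(A):(B-A)+L(B-A).
$$

We say that $L$ **supports** $f$ at $A\in\Gamma$ if

- **(S1)** $\mathcal E_L(A,B)>0$ for all $B\in\Gamma\setminus\{A\}$;
- **(S2)** the quadratic form $\frac12D^2f(A)+L$ is positive definite.

**Lemma 3.1 (Extension).**

1. *If $L$ supports $f$ at $A_0$, then $\mathcal E_L(A,B)\ge c|B-A|^2$ for some $c>0$, all $A$ near $A_0$, and all $B$ near $\Gamma$. In particular, $L$ supports $f$ at the points of $\Gamma$ near $A_0$.*
2. *If $f$ is supported at every point of $\Gamma$, there is a smooth, strongly polyconvex $W_0$ that equals $f$ near $\Gamma$ and equals $C_1|\cdot|^2-C_2$ outside a compact set.*

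*Proof.* (1) The function $\mathcal E_L$ is the first-order Taylor remainder of $f+L$. So (S2) gives the inequality when $A$ and $B$ lie in a small ball about $A_0$. For the remaining $B$, use (S1), compactness and continuity.

(2) Cover $\Gamma$ by finitely many neighborhoods $V_l$ from (1), with forms $L_l$ and a common constant $c$. For a sufficiently small neighborhood $O$ of $\Gamma$, the function

$$
W_1(B):=\sup_l\ \sup_{A\in V_l\cap O}\Big[f(A)+Df(A):(B-A)-L_l(B-A)+c|B-A|^2\Big]
$$

equals $f$ on $O$ and has at most quadratic growth. Moreover, $W_1-c|\cdot|^2$ is a supremum of affine functions of the minors, so it is polyconvex. The same holds with $W_1$ replaced by a mollification $\widetilde W_1$, because the minors of $B-Z$ are affine functions of those of $B$.

Take $\zeta\in C_c^\infty(O)$ equal to $1$ near $\Gamma$, and set $W_2:=\widetilde W_1+\zeta(W_1-\widetilde W_1)$. The second term is as small as we like in $C^2$. We may therefore assume that $W_2-\frac c2|\cdot|^2$ is polyconvex.

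Finally, let $\widetilde\max$ be a smooth convex function of two variables that is nondecreasing in each, commutes with adding a common constant, and equals the maximum when its arguments differ by at least $1$. Then $W_0:=\widetilde\max(W_2,\,C_1|\cdot|^2-C_2)$ has the required properties if first $C_1$ and then $C_2$ are taken large. ∎

We will also use Finsler's lemma: if a quadratic form is positive definite on the kernel of a positive semidefinite form, then adding a large multiple of the latter makes it positive definite.

### 3.2. Walls

Identify $\mathbb R^9$ with $\mathbb C^4\times\mathbb R$. A matrix $A\in\mathbb R^{9\times n}$ then has rows $A_1,\dots,A_4\in\mathbb C^n$ and $A_5\in\mathbb R^n$. Put $A^\flat:=(A_1,A_2,0,0,0)$.

Let $\chi_+$ be smooth and nondecreasing, with $\chi_+=0$ on $(-\infty,-1]$ and $\chi_+=1$ on $[1,\infty)$. Set $\chi_-:=1-\chi_+$. Let $\chi$ be smooth, even, nonincreasing on $[0,\infty)$, equal to $1$ exactly on $[-3,3]$, and zero outside $(-4,4)$.

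For $\theta\in\mathbb R/2\pi\mathbb Z$ and $t\in\mathbb R$, define $\Phi(\theta,t;\kappa^-,\kappa^+)=(z_1,\dots,z_5)$ by

$$
\begin{gathered}
z_1=(\chi_++\kappa^-\chi_-)e^{i\theta-t},\qquad z_2=(\chi_-+\kappa^+\chi_+)e^{i\theta+t},\\
z_3=\chi e^{i\theta-t},\qquad z_4=z_3^2,\qquad z_5=t\chi,
\end{gathered}\tag{3.1}
$$

where the cutoffs are evaluated at $t$. Write $\Phi_\kappa:=\Phi(\cdot,\cdot;\kappa,\kappa)$. The map $\Phi_0$ is an isolated wall, and the terms containing $\kappa^\pm$ are the tails of its neighbors. The last three components are there to make a polyconvex extension possible.

We identify two-dimensional subspaces of $\mathbb R^n$ with their orthogonal projections. For $\Pi$ near $\Pi_0:=\operatorname{span}(e_1,e_n)$, let $(\omega,\nu)$ be the orthonormal basis of $\Pi$ near $(e_1,e_n)$ with $\nu\cdot e_1=0$. We call it the **frame** of $\Pi$. The gradient of $x\mapsto\Phi_\kappa(\omega\cdot x,\nu\cdot x)$ is

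$$
\mathbb A=\mathbb A(\theta,t,\kappa,\Pi):=\partial_\theta\Phi_\kappa\otimes\omega+\partial_t\Phi_\kappa\otimes\nu .
$$

**Proposition 3.2 (Walls are equilibria).** *There exist*

- *a smooth, strongly polyconvex $W_0$ on $\mathbb R^{9\times n}$, equal to $\frac12|\cdot|^2$ near $0$ and to a quadratic polynomial outside a compact set,*
- *functions $G\in C_c^\infty(\mathbb R^{9\times n}\setminus\{0\})$ and $E\in C_c^\infty(\mathbb R)$, with $E>0$ on $(-2,2)$ and $E=0$ elsewhere,*
- *a smooth plane-valued map $\pi$ defined near $\operatorname{supp}G$, and a number $\kappa_*\in(0,e^{-10})$,*

*with the following properties. Suppose that*

$$
0\le\kappa\le\kappa_*,\qquad|\Pi-\Pi_0|\le\kappa_*,\qquad|t|\le\tfrac12\log(1/\kappa),\tag{3.2}
$$

*the last condition being void if $\kappa=0$. Then $G(\mathbb A)=E(t)$, and $\pi(\mathbb A)=\Pi$ whenever $\mathbb A\in\operatorname{supp}G$. Moreover, both $S=DW_0(\mathbb A)$ and $S=DG(\mathbb A)$ satisfy*

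$$
\partial_\theta(S\omega)+\partial_t(S\nu)=0,\qquad\int_0^{2\pi}S\,d\theta=0.\tag{3.3}
$$

*Proof.* **Step 1: Geometry.** Let $\Gamma$ be the compact set consisting of $0$ and all matrices $\mathbb A(\theta,t,0,\Pi_0)$. Let $\Gamma_k$ be the part with $|t|\le k$.

The first four components of $\partial_\theta\Phi_0$ and of $\partial_t\Phi_0$ form two nonzero, real-orthogonal vectors. For the second vector, nonvanishing follows from $z_3$ when $|t|\le3$ and from $z_1,z_2$ when $|t|\ge1$.

For $A$ near $\Gamma_6$, regard $(A_1,\dots,A_4)$ as a real $8\times n$ matrix. Let $\pi(A)$ be the span of its right singular vectors for the two largest singular values. Then $\pi$ is smooth and $\pi(\mathbb A)=\Pi$. In fact,

$$
\pi(\mathbb A+a\otimes\omega+b\otimes\nu)=\Pi\qquad\text{for all small }a,b\in\mathbb R^9.\tag{3.4}
$$

We have $z_5'=1$ for $|t|\le3$ and $z_5'<1$ otherwise. In the first range the row $A_3$ determines $(\theta,t)$, and for $|t|\ge1$ the matrix $A^\flat$ does. So the parametrization of $\Gamma\setminus\{0\}$ is injective.

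At these points $\mathbb A$ is an immersion in all its variables. Indeed, a tangent vector determines $\dot\Pi$ through $\pi$. For $|t|<3$, the row $A_3$ then determines $(\dot\theta,\dot t)$, and the rows $A_1,A_2$ determine $\dot\kappa$. For $|t|>1$, the map $\mathbb A^\flat$ is already an immersion: its row space is $\Pi$, and $(z_1,z_2)$ equals $(e^{i\theta-t},\kappa e^{i\theta+t})$ or $(\kappa e^{i\theta-t},e^{i\theta+t})$.

Hence the matrices $\mathbb A$ with $|t|<7$ and $(\kappa,\Pi)$ near $(0,\Pi_0)$ form an embedded submanifold $\mathcal M$. Here $\kappa$ may have either sign.

**Step 2: A density near $\Gamma$.** For $A$ near $\Gamma_6$, let $(\omega,\nu)$ be the frame of $\pi(A)$ and set

$$
\det\nolimits_l(A):=\operatorname{Im}\big(\overline{A_l\omega}\,A_l\nu\big),\qquad J:=\det\nolimits_1-\det\nolimits_2 .
$$

Then $\frac12|A^\flat|^2-J\ge0$. Equality holds on $\mathcal M\cap\{|t|\ge1\}$, where $z_1$ is holomorphic and $z_2$ is antiholomorphic in $\theta+it$. So the two functions agree to first order there.

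On $\Gamma$ their difference depends only on $t$. Choose $E$ as in the statement with

$$
E(t)>\tfrac12|A^\flat|^2-J(A)\qquad\text{on }\Gamma\cap\{|t|<2\}.\tag{3.5}
$$

For $k=2,4,5$, choose smooth cutoffs $0\le\zeta_k\le1$ on matrix space with $\zeta_k=1$ near $\Gamma_k$ and $\zeta_k=0$ near $\Gamma\setminus\{|t|<k+1\}$. We take their supports compact and inside the region where $\pi$ and $\operatorname{dist}^2(\cdot,\mathcal M)$ are smooth. With $\widetilde E(r):=r^{-2}E(-\log r)$, define

$$
\begin{aligned}
G(A)&:=\zeta_2(A)\,\widetilde E(|A_3\omega|)\det\nolimits_3(A),\\
f_0&:=\tfrac12|\cdot|^2+\zeta_4\big(J+G-\tfrac12|\cdot|^2\big),\\
f_1&:=\zeta_5\big(\operatorname{dist}^2(\cdot,\mathcal M)+G\,|\pi-\Pi_0|^2\big).
\end{aligned}
$$

Let $f:=f_0+\mu f_1$, with $\mu>0$ to be chosen.

Under (3.2), the matrix $\mathbb A$ is within $C(\sqrt\kappa+|\Pi-\Pi_0|)$ of $\mathbb A(\theta,t,0,\Pi_0)$. For small $\kappa_*$, therefore, $\zeta_k=1$ near $\mathbb A$ if $|t|\le k$, and $\zeta_k=0$ near $\mathbb A$ if $|t|\ge k+1$.

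For $|t|\le3$ we have $|\mathbb A_3\omega|=e^{-t}$ and $\det_3(\mathbb A)=e^{-2t}$. It follows that $G(\mathbb A)=E(t)$, that $G$ vanishes near $\mathbb A$ if $|t|>2$, and that it vanishes to infinite order at $\mathbb A$ if $|t|=2$. Also $\mathbb A=\mathbb A^\flat$ for $|t|\ge4$. Consequently, at $\mathbb A$,

$$
f\text{ agrees to first order with }
\begin{cases}
J+G\,(1+\mu|\pi-\Pi_0|^2)&\text{if }|t|\le4,\\
\frac12|A^\flat|^2&\text{if }|t|\ge2.
\end{cases}\tag{3.6}
$$

The same holds on $\mathcal M$ for small negative $\kappa$.

**Step 3: Supporting forms.** On $\Gamma$ we have $f_1=0$, $Df_1=0$ and $D^2f_1\ge0$. So (S1) does not depend on $\mu$, and (S2) persists when $\mu$ increases. By Lemma 3.1(1) and compactness, it suffices to find some $\mu$ and $L$ for each individual $A\in\Gamma$.

Let $(\theta_0,t_0)$ be the parameters of $A$. If $2\le|t_0|\le5$, the kernel of $D^2f_1(A)$ is $T_A\mathcal M$. If $|t_0|<2$, it is the subspace of $T_A\mathcal M$ on which $\dot\Pi=0$.

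*Case 1: $|t_0|\ge2$ or $A=0$.* Take $L=0$. For $B\in\Gamma$, (3.6) gives

$$
\mathcal E_0(A,B)=\big[f(B)-\tfrac12|B^\flat|^2\big]+\tfrac12|B^\flat-A^\flat|^2 .
$$

By (3.5), the bracket is positive if $B$ has parameter $|t|<2$. On the rest of $\Gamma$ it vanishes, and there $B\mapsto B^\flat$ is injective. This proves (S1).

Suppose $2\le|t_0|\le5$. Differentiating (3.6) along $\mathcal M$ gives $D^2f_0(A)[Z,Z]=|Z^\flat|^2>0$ for nonzero $Z\in T_A\mathcal M$. Finsler's lemma yields (S2) for large $\mu$. If $|t_0|>5$ or $A=0$, then $f_0=\frac12|\cdot|^2$ near $A$, and (S2) is immediate.

*Case 2: $|t_0|<2$.* Put $z_*:=e^{i\theta_0-t_0}$. On $\mathbb R^9$ consider the linear maps

$$
\ell(z):=z_4-2z_*z_3,\qquad\ell'(z):=\operatorname{Im}\big(e^{-i\theta_0}(z_1+z_2)\big),
$$

and define two combinations of $2\times2$ minors:

$$
\begin{aligned}
L_1(Z)&:=\operatorname{Im}\big(\overline{\ell(Ze_1)}\,\ell(Ze_n)\big),\\
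L_2(Z)&:=\ell'(Ze_1)\,Z_5e_n-\ell'(Ze_n)\,Z_5e_1 .
\end{aligned}
$$

Let $B\in\Gamma$ have parameters $(\theta,t)$. Since $\nabla(z_3^2-2z_*z_3)=2(z_3-z_*)\nabla z_3$, we have

$$
L_1(B-A)=4e^{-2t}|z_3-z_*|^2\ge c|B-A|^2\qquad\text{for }|t|\le3.
$$

With $\psi:=\chi_+e^{-t}+\chi_-e^t$, we also have

$$
L_2(B-A)=\big(\psi(t_0)-\psi(t)\cos(\theta-\theta_0)\big)\big(1-z_5'(t)\big).
$$

This vanishes for $|t|\le3$. It is positive for $|t|>3$, because then $\psi(t_0)\ge e^{-2}>e^{-|t|}=\psi(t)$. It equals $\psi(t_0)>0$ for $B=0$.

Thus, on the compact set $\Gamma\setminus\{|t|<3\}$, the function $L_2(\cdot-A)$ is nonnegative, and $L_1(\cdot-A)$ is positive on its zero set. For large $C$, the form $L_3:=L_1+CL_2$ therefore satisfies $L_3(B-A)\ge c|B-A|^2$ on all of $\Gamma$. Since $\mathcal E_0(A,B)\ge-C|B-A|^2$, condition (S1) holds for every large multiple of $L_3$.

For a tangent vector $Z$ with $\dot\Pi=0$, we have $L_2(Z)=0$ and $L_1(Z)=4e^{-4t_0}(\dot\theta^2+\dot t^2)$. Only the $\kappa$-direction remains to be checked. The curve $\kappa\mapsto\mathbb A(\theta_0,t_0,\kappa,\Pi_0)$ is a straight line, along which $f_0=J+E(t_0)$ is a quadratic polynomial in $\kappa$. With $a_1:=\chi_-e^{-t}$ and $a_2:=\chi_+e^t$, its leading coefficient is

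$$
-a_1a_1'+a_2a_2'\ge a_1^2+a_2^2>0 .
$$

Two applications of Finsler's lemma give (S2): first choose the multiple of $L_3$, then choose $\mu$.

Lemma 3.1 now provides $W_0$. We decrease $\kappa_*$ so that $W_0=f$ near every $\mathbb A$ satisfying (3.2).

**Step 4: The identities (3.3).** For $|t|\ge4$ we have $DW_0(\mathbb A)=\mathbb A$ and $DG(\mathbb A)=0$. There $\Phi_\kappa$ is harmonic and has zero mean in $\theta$, so (3.3) holds.

For $|t|\le4$ we use the first line of (3.6). By (3.4), the vectors $S\omega$ and $S\nu$ can be computed with $\pi$ frozen at $\Pi$. Then $J$ is a combination of minors, so its derivative is divergence free along every smooth map. The factor $1+\mu|\Pi-\Pi_0|^2$ is constant.

It remains to treat $S=DG(\mathbb A)$ for $|t|\le2$. With $r=e^{-t}$, the only nonzero components of $S\omega$ and $S\nu$ are

$$
(S\omega)_3=i\big(r\widetilde E'(r)+\widetilde E(r)\big)z_3,\qquad(S\nu)_3=-\widetilde E(r)z_3 .
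$$

Since $\partial_\theta z_3=iz_3$, $\partial_tz_3=-z_3$ and $\partial_tr=-r$, the first identity follows.

For the second, note that $J$, $\pi$ and $\widetilde E(|A_3\omega|)\det_3$ do not depend on $A_5$. They are invariant under $R_\theta:=\operatorname{diag}(e^{i\theta},e^{i\theta},e^{i\theta},e^{2i\theta},1)$, and $\mathbb A(\theta,\cdot)=R_\theta\mathbb A(0,\cdot)$. Hence $S(\theta,\cdot)=R_\theta S(0,\cdot)$ and $S_5=0$, so $S$ has zero mean. ∎

### 3.3. Coupling the walls to the other components

Fix a small angle $\beta\neq0$. For $l<n$ set $b_l:=e_l$ and $\nu_l:=e_n$, and let

$$
b_n:=\cos\beta\,e_2-\sin\beta\,e_n,\qquad\nu_n:=\sin\beta\,e_2+\cos\beta\,e_n .
$$

Since $n\ge3$, the vectors $b_1,\dots,b_n$ form a basis, and $\nu_l$ is orthogonal to both $b_l$ and $e_1$.

A **type** $\alpha$ consists of a block $j(\alpha)$ and a matrix $M_\alpha=\pm e\otimes b_l$, where $e$ is a standard basis vector of $\mathbb R^m$ outside that block. There are finitely many types. Assign to them distinct planes $\Pi_\alpha$ with $|\Pi_\alpha-\Pi_0|<\kappa_*$, whose frames $(\omega_\alpha,\nu_\alpha)$ have $\nu_\alpha=\nu_l$. Then

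$$
M_\alpha\nu_\alpha=0.
$$

Choose smooth functions $\phi_\alpha$ of the plane, with disjoint supports, such that $\phi_\alpha=1$ near $\Pi_\alpha$. Let $G_\alpha:=G\,\phi_\alpha(\pi)$. Writing $A^{\rm rest}$ for the rows that belong to no block, define

$$
W(A):=\sum_jW_0(A^{(j)})+\tfrac12|A^{\rm rest}|^2+\gamma\,\zeta(A)\sum_\alpha G_\alpha\big(A^{(j(\alpha))}\big)\,M_\alpha:A .\tag{3.7}
$$

Here $\zeta\in C_c^\infty(\mathbb R^{m\times n})$ equals $1$ on the ball of radius $2+\sup|\mathbb A|$, the supremum being taken over (3.2).

For small $\gamma>0$, the density $W$ is strongly polyconvex. Its derivatives of order at least two are bounded. Fix $c_1\in(0,1)$ such that $W_0=\frac12|\cdot|^2$ and $G=0$ on the ball of radius $2c_1$. Then $W=\frac12|\cdot|^2$ on the corresponding ball in $\mathbb R^{m\times n}$.

Now place $\mathbb A$ in block $j(\alpha)$. Assume (3.2), with $\Pi$ near $\Pi_\alpha$ and $\nu=\nu_\alpha$. If $|\bar A|\le c_1$ and $\bar A^{(j(\alpha))}=0$, then

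$$
DW(\bar A+\mathbb A)=\bar A+\gamma E(t)M_\alpha+\big[DW_0(\mathbb A)+\gamma(M_\alpha:\bar A)DG(\mathbb A)\big].\tag{3.8}
$$

By (3.3) and $M_\alpha\nu=0$, this field is divergence free. A wall is thus an exact equilibrium on each such background $\bar A$. The bracket has zero mean in $\theta$, so on average the wall adds only the stress $\gamma E(t)M_\alpha$. We set $\bar E:=\gamma\int E>0$.

## 4. Approximation by equilibria

In Subsections 4.1 and 4.2, the set $U\subset\mathbb R^n$ is bounded and open, $q\in(1,\infty)$, and $\mathcal K$ is a compact linear operator from $L^q(U;\mathbb R^m)$ to a Banach space. We repeatedly use the following fact: if a sequence is bounded in $L^q$ and converges in distributions, then its image under $\mathcal K$ converges in norm.

### 4.1. Stacks of walls

Fix a type $\alpha$. Use orthonormal coordinates $y=(y_1,y'',y_n)=(y',y_n)$, with $y_1$ along $\omega_\alpha$ and $y_n$ along $\nu_\alpha$. For a small $r_0\in(0,1)$, define a lens $P\subset\mathbb R^{n-1}$ by

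$$
d_\pm:=r_0(1-|y''|^2)\pm y_1,\qquad d:=\min(d_+,d_-),\qquad P:=\{d>0\}.
$$

Take $N=0$ if $q<2$, and an integer $N\ge q$ otherwise. Let $F'(r)=r^{-1}\big(1+(r_0/2r)^N\big)$, and on $P$ set

$$
\Theta:=F(d_+)-F(d_-),\qquad H:=1/|\nabla\Theta| .
$$

Then $\partial_1\Theta=F'(d_+)+F'(d_-)$ and $|\nabla''\Theta|\le2r_0\,\partial_1\Theta$. So $H\nabla\Theta$ is within $2r_0$ of $\omega_\alpha$. We fix $r_0$, independently of $N$, so that (3.8) applies to every frame $(H\nabla\Theta,\nu_\alpha)$. Direct differentiation gives

$$
H\le d\le1,\qquad H\asymp d^{N+1},\qquad|\nabla^kH|\le CHd^{-k}\ \ (k=1,2),\qquad H|\nabla^2\Theta|\le C/d.\tag{4.1}
$$

In particular, $H$ extended by zero is Lipschitz. On $\{d\ge r_0/2\}$ it has a positive lower bound independent of $N$, and hence so does $\int H$.

A **brick** of type $\alpha$ is a function

$$
\tau(y)=a\,H\Big(\frac{y'-y_0'}{\varrho}\Big)\mathbf 1_I(y_n),\qquad0<a\le a_0:=\frac1{\log(1/\kappa_*)},
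$$

where $\varrho>0$ and $I$ is a bounded open interval. Its **cell** is $(y_0'+\varrho P)\times I$. Since $M_\alpha\nu_\alpha=0$, the function $\operatorname{div}(\tau M_\alpha)$ involves only $y'$-derivatives of $\tau$ and is bounded.

The next lemma shows that a stack of walls can exert the force associated with a brick.

**Lemma 4.1 (Realizing a brick).** *There is a constant $R_0$, depending only on $W$, with the following property. Let $\tau$ be a brick of type $\alpha$ whose cell is compactly contained in $U$. Let $\bar v\in C_c^\infty(U;\mathbb R^m)$ satisfy $|\nabla\bar v|\le c_1$, with $\bar v^{(j(\alpha))}$ constant on the cell. Then there are $\varphi_k\in W^{1,\infty}\cap W^{2,1}(\mathbb R^n;\mathbb R^m)$, vanishing outside the cell, such that $\varphi_k\to0$ uniformly,*

$$
|\nabla\varphi_k|\le R_0,\qquad\int|\nabla\varphi_k|^2\le R_0\int\tau,
$$

*and*

$$
\mathcal K\operatorname{div}\big[DW(\nabla\bar v+\nabla\varphi_k)-\nabla\bar v\big]\to\mathcal K\operatorname{div}(\bar E\tau M_\alpha).
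$$

*The divergences belong to $L^q$. If $q<2$, the $\varphi_k$ can be taken smooth.*

*Proof.* Translate and dilate $P$, $H$ and $d$ to the cell, and replace $\Theta$ by $\varrho\,\Theta((y'-y_0')/\varrho)$. Then $H=1/|\nabla\Theta|$ and (4.1) remain valid. Constants $C$ may depend on all the data, but not on the small parameter $\lambda$ introduced below.

**Step 1: Positions of the walls.** For $Y<a|I|$ and a large $b$, define on $[0,Y]$

$$
K(r):=\min\{e^{-1},\,br,\,b(Y-r)\},\qquad c(r):=c(0)+\frac1a\int_0^r\log\frac1K .
$$

Let $\eta:=(c^{-1})'$, extended by zero. Then $0\le\eta\le a$, and $\eta(c(r))=a$ wherever $K(r)=e^{-1}$. By choosing $Y$, $b$ and $c(0)$, we can arrange that $[c(0),c(Y)]\subset I$ and that $\eta$ is arbitrarily close to $a\mathbf 1_I$ in $L^q$. By a diagonal argument, it suffices to obtain the limit with $H(y')\eta(y_n)$ in place of $\tau$.

Let $\lambda=Y/p_*$, where $p_*$ is a large integer. Define the centers $c_1<\dots<c_{p_*}$ by

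$$
c_1=c(0),\qquad c_{p+1}-c_p=\frac\lambda a\log\frac1{K(p\lambda)} .
$$

The function $\log(1/K)$ is integrable, and it is monotone near its two singularities. Hence $\max_p|c_p-c(p\lambda)|\to0$ as $\lambda\to0$, and

$$
\lambda\sum_p\delta_{c_p}\rightharpoonup\eta\,dy_n.\tag{4.2}
$$

Define the following functions of $y'\in P$:

$$
h:=\lambda H,\qquad T_p:=\frac{c_{p+1}-c_p}h,\qquad\kappa_p:=e^{-T_p}=K(p\lambda)^{1/(aH)} .
$$

At the two ends we put $T_0=T_{p_*}=\infty$ and $\kappa_0=\kappa_{p_*}=0$, consistently with $K(0)=K(Y)=0$. Then $\kappa_p\le\kappa_*$ and $T_p\ge10$. By the mean value theorem,

$$
|\kappa_p-\kappa_{p-1}|\le\frac{b\lambda}{aH}\,e^{1-1/(aH)}\le Ch.\tag{4.3}
$$

**Step 2: The stack.** On $P\times\mathbb R$ define a map with values in block $j(\alpha)$ by

$$
\varphi:=h\,\Phi(\Theta/\lambda,\,t;\,\kappa_{p-1},\kappa_p),\qquad t:=\frac{y_n-c_p}h\in\Big[-\frac{T_{p-1}}2,\frac{T_p}2\Big].
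$$

For $4\le t\le T_p-4$, the formulas for $p$ and $p+1$ both equal $h(e^{i\theta-t},e^{i\theta+t-T_p},0,0,0)$, with $\theta=\Theta/\lambda$. So $\varphi$ is smooth on $P\times\mathbb R$.

Fix a point $y$, and freeze $h$, $\theta$, $t$, $T_{p-1}$, $T_p$ and $\omega=H\nabla\Theta$ at their values there. Let $\kappa=\kappa_p$ if $t\ge0$ and $\kappa=\kappa_{p-1}$ otherwise. Then (3.2) holds. Put

$$
V(x):=\Phi_\kappa(\theta+\omega\cdot x,\,t+x_n).
$$

Since $\kappa e^{|t|}\le e^{-|t|}$, there is a constant $C_0$, depending only on the profile (3.1), with

$$
|V(0)|+|\nabla V(0)|+|\nabla^2V(0)|\le C_0e^{-|t|}.
$$

We claim that

$$
|\nabla\varphi(y)-\nabla V(0)|+|h\nabla^2\varphi(y)-\nabla^2V(0)|\le C\frac hd\,e^{-|t|/2}.\tag{4.4}
$$

We treat $t\ge0$; the other case is the same. With $\vartheta(x):=H(y'+hx')/H(y')$,

$$
h^{-1}\varphi(y+hx)=\Psi\big(\Theta(y'+hx')/\lambda,\ t+x_n,\ \vartheta(x)\big),
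$$

where

$$
\Psi(\theta,t,\vartheta):=\vartheta\,\Phi\big(\theta,t/\vartheta;e^{-T_{p-1}/\vartheta},e^{-T_p/\vartheta}\big).
$$

At $x=0$, the first argument has gradient $\omega$. By (4.1), its Hessian and the first two derivatives of $\vartheta$ are $O(h/d)$. The derivatives of $\Psi$ up to order two at $(\theta,t,1)$ are bounded by

$$
C\big[(1+t)^2e^{-t}+(1+T_p)^2e^{t-T_p}\big]\le Ce^{-t/2},
$$

because $t\le T_p/2$. The second term is absent if $T_p=\infty$. Finally, replacing $\kappa_{p-1}$ by $\kappa_p$ changes the profile only for $t\le1$, and there by $O(h)$ in view of (4.3). The chain rule gives (4.4).

Since $h/d\le\lambda$, we obtain in particular

$$
h^{-1}|\varphi|+|\nabla\varphi|+h|\nabla^2\varphi|\le(C_0+C\lambda)e^{-|t|/2}.\tag{4.5}
$$

For each $y'\in P$ we also have

$$
\int_{\mathbb R}e^{-|t|/2}\,dy_n\le4p_*h=4YH.\tag{4.6}
$$

**Step 3: The force.** By (3.8), the map $x\mapsto\nabla\bar v(y)x+V(x)$ solves the equilibrium equation with zero load at $x=0$. Since $D^2W$ is bounded and Lipschitz, (4.4) gives

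$$
|\operatorname{div}DW(\nabla\bar v+\nabla\varphi)|\le C\big(1+d^{-1}e^{-|t|/2}\big).
$$

By (4.6), the integral of the $q$-th power over $P\times I$ is at most $C+C\int_Pd^{N+1-q}$. This is finite and independent of $\lambda$, because $q<N+2$ and $|P\cap\{d<r\}|\le Cr$.

To identify the limit, use (3.8) and (4.4) to write

$$
DW(\nabla\bar v+\nabla\varphi)-\nabla\bar v=\gamma\sum_pE\Big(\frac{y_n-c_p}h\Big)M_\alpha+S_\lambda(\Theta/\lambda,y)+O(\lambda),
$$

where $S_\lambda(\theta,y)$ is the bracket in (3.8). By (4.2), the first term converges weakly-$*$ to $\bar EH\eta M_\alpha$.

The function $S_\lambda$ is bounded and has zero mean in $\theta$. For fixed $y_n$, the index $p$ and the sign of $t$ do not depend on $y'$. The bounds of Step 2 then show that $S_\lambda$ is Lipschitz in $y'$ on compact subsets of $P$, uniformly in $\lambda$, $\theta$ and $y_n$. Since $\partial_1\Theta>0$, integration by parts in $y_1$ gives $S_\lambda(\Theta/\lambda,y)\overset*\rightharpoonup0$.

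**Step 4: Cutoffs.** Multiply $\varphi$ by a fixed function in $C_c^\infty(I)$ that equals $1$ near $[c(0),c(Y)]$. Where this function differs from $1$, we have $|t|\ge c/h$. By (4.5), $\varphi$ and its first two derivatives tend to zero uniformly there. So (4.5) and the conclusions of Step 3 are preserved.

Extend $\varphi$ by zero outside $P\times I$. Let $\varphi^r:=\chi_+(2H/r-3)\,\varphi$, which is smooth and compactly supported in the cell. By (4.1), it satisfies (4.5) uniformly in $r$. For fixed $\lambda$ and $\iota\ge1$,

$$
\int_{P\times I}|\nabla^2(\varphi-\varphi^r)|^\iota\le C\lambda^{-\iota}\int_{P\cap\{H<2r\}}H^{1-\iota}\,dy' .
$$

The right side tends to zero as $r\to0$ if $\iota=1$, and also if $N=0$ and $\iota<2$.

The case $\iota=1$ shows that $\varphi\in W^{2,1}(\mathbb R^n)$. So the pointwise divergence in Step 3 is the distributional one. If $q<2$, the case $\iota=q$ shows that the force of $\varphi^r$ converges in $L^q$ to that of $\varphi$. We then replace $\varphi$ by $\varphi^r$, with $r=r(\lambda)$ sufficiently small.

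Now let $\lambda\to0$. Step 3 gives the convergence of the forces. The remaining assertions follow from (4.5), (4.6) and $Y<a|I|$. ∎

**Lemma 4.2 (Decomposition into bricks).** *There is $a_1>0$, independent of $q$, with the following property. Let $O\subset U$ be open and let $\tau\in C_c^\infty(O)$ satisfy $0\le\tau\le a_1$. Then there are finite sums $\tau_k$ of bricks of type $\alpha$, with disjoint cells compactly contained in $O$, such that*

$$
\mathcal K\operatorname{div}(\tau_kM_\alpha)\to\mathcal K\operatorname{div}(\tau M_\alpha),\qquad\int\tau_k\to\int\tau .
$$

*Proof.* Let $\bar H:=4^{1-n}\int H$. Choose $a_1\le a_0\bar H$ independently of $N$. Let $(x_p)_{p\in\mathbb Z}$ be an orbit of an ergodic translation of the torus $\mathbb R^{n-1}/4\mathbb Z^{n-1}$. For $p/k<y_n<(p+1)/k$, set

$$
\tau_{\varrho,k}(y):=\bar H^{-1}\sum_{x\in x_p+4\mathbb Z^{n-1}}\tau(\varrho x,p/k)\,H(y'/\varrho-x).
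$$

Since $P\subset[-1,1]^{n-1}$, this is a finite sum of bricks with disjoint cells. The cells are compactly contained in $O$ for small $\varrho$ and large $k$.

As $k\to\infty$, equidistribution shows that $\tau_{\varrho,k}$ converges weakly-$*$ to

$$
\tau_\varrho(y):=\Big(\int H\Big)^{-1}\int\tau(y'-\varrho x,y_n)H(x)\,dx .
$$

For fixed $\varrho$ the $y'$-gradients stay bounded, so the divergences converge weakly in $L^q$. Finally, $\tau_\varrho\to\tau$ in $C^1$ as $\varrho\to0$. A diagonal sequence has the required properties. ∎

### 4.2. The classical gradient

**Theorem 4.3 (Flexibility for compactly measured loads).** *Let $n\ge3$ and $m\ge10$. There are a constant $R\ge1$ and a smooth, strongly polyconvex $W:\mathbb R^{m\times n}\to\mathbb R$, with bounded second derivatives and with $W(A)=\frac12|A|^2$ for $|A|\le1$, such that the following holds for all $U$, $q$ and $\mathcal K$.*

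*Let $\bar v\in C_c^\infty(U;\mathbb R^m)$ satisfy (2.1) and $|\nabla\bar v|\le1$. Then there are $v_k\in W^{1,\infty}\cap W^{2,1}$, compactly supported in $U$, such that $v_k\to\bar v$ uniformly,*

$$
f_k:=-\operatorname{div}DW(\nabla v_k)\in L^q,\qquad\mathcal Kf_k\to0,
$$

*and*

$$
|\nabla v_k|\le R,\qquad\limsup_{k\to\infty}\int_UW(\nabla v_k)\le R\,|U|\,\|\nabla\bar v\|_{L^\infty}.
$$

*If $q<2$, the $v_k$ can be taken smooth.*

In particular, $\mathcal K$ may be the embedding into any negative Sobolev space $H^{-\sigma}$, with $q<2$ close to $2$.

*Proof.* We use the density (3.7) and assume that $\beta_0:=\|\nabla\bar v\|_{L^\infty}\le c_0$, where $c_0\le c_1$ is small. The statement then follows on replacing $W$ by $c_0^{-2}W(c_0\,\cdot)$. In this proof, $c_0$ and $C$ depend only on the construction of Section 3.

**Step 1: A constant block near each point.** Let $O_j$ be the set of points of $U$ near which $\bar v^{(j)}$ is constant. We reduce to the case where these open sets cover $U$. This is already so if $\bar v^{(1)}=0$.

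Otherwise there are at least $n+1$ blocks. Choose a smooth $\sigma:\mathbb R\to\mathbb R$ with $\sigma(r+1)=\sigma(r)+1$ that is locally constant at distance greater than $1/(3n+3)$ from $\mathbb Z$. For $1\le j\le n+1$, replace $\bar v^{(j)}$ by $\bar v^{(j)}\circ\Sigma_j$, where

$$
\Sigma_j(x):=\frac1k\Big(\sigma\big(kx_l-\tfrac j{n+1}\big)\Big)_{l=1}^n .
$$

Each of the $n$ coordinates of a point lies in the transition zone of at most one $j$. So some $\Sigma_j$ is constant near that point.

As $k\to\infty$, the modified maps converge uniformly to $\bar v$. Their supports eventually lie in $U$, and their gradients are bounded by $C\beta_0$. By a diagonal argument it suffices to treat each of them, and we again call such a map $\bar v$.

**Step 2: Decomposing the stress.** Use a partition of unity to write $-\nabla\bar v$ as a sum of fields compactly supported in the sets $O_j$. The $j$-th field has vanishing $j$-th block. Expand each of its other rows in the basis $b_1,\dots,b_n$. By adding and subtracting a multiple of a cutoff, write each coefficient as a difference of two nonnegative test functions on $O_j$. This gives

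$$
-\nabla\bar v=\bar E\sum_\alpha\tau_\alpha M_\alpha,\qquad\tau_\alpha\in C_c^\infty(O_{j(\alpha)}),\qquad0\le\tau_\alpha\le C\beta_0.\tag{4.7}
$$

**Step 3: Separating the types.** Consider the torus obtained from the lattice generated by $b_1,\dots,b_n$. Since $n\ge3$, it contains pairwise disjoint closed lines, one for each type $\alpha$, in the direction $b_l$ that occurs in $M_\alpha$. Thin tubes about these lines carry smooth periodic functions $\psi_\alpha\ge0$ with mean one, disjoint supports, and $M_\alpha\nabla\psi_\alpha=0$. Hence

$$
\operatorname{div}\big(\tau_\alpha\psi_\alpha(k\,\cdot)M_\alpha\big)=\psi_\alpha(k\,\cdot)\,M_\alpha\nabla\tau_\alpha\ \overset*\rightharpoonup\ \operatorname{div}(\tau_\alpha M_\alpha)\quad\text{in }L^\infty .
$$

For fixed $k$, the functions $\tau_\alpha\psi_\alpha(k\,\cdot)$ have compact supports in pairwise disjoint open subsets of the sets $O_{j(\alpha)}$. They are bounded by $C\beta_0$.

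**Step 4: Conclusion.** Choose $c_0$ so that $Cc_0\le\min(a_1,c_1)$. Apply Lemma 4.2 to each function from Step 3, and then Lemma 4.1 to each resulting brick. Let $v=\bar v+\sum\varphi$, where the sum runs over the bricks. The cells are disjoint and $DW(\nabla\bar v)=\nabla\bar v$, so

$$
\operatorname{div}DW(\nabla v)=\Delta\bar v+\sum\operatorname{div}\big[DW(\nabla\bar v+\nabla\varphi)-\nabla\bar v\big].
$$

By (4.7), the image of the right side under $\mathcal K$ can be made arbitrarily small, and so can $\|v-\bar v\|_{L^\infty}$. Moreover $|\nabla v|\le c_1+R_0$. Finally, $W\le C|\cdot|^2$ gives $\int W(\nabla v)\le C|U|\beta_0$. ∎

### 4.3. The nonlocal gradient

From now on, $W$ and $R$ are those of Theorem 4.3. We can now prove the main result.

**Theorem 4.4 (Flexibility of nonlocal equilibria).** *Let $s\in(0,1)$ and $\delta>0$. Let $\bar u\in C_c^\infty(\Omega_{-3\delta};\mathbb R^m)$ satisfy (2.1) and $|D^s_\delta\bar u|\le1$.*

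1. *There are smooth equilibrium pairs $(u_k,g_k)$ with $u_k\to\bar u$ and $g_k\to0$ in $L^2(\Omega;\mathbb R^m)$.*
2. *There are regular equilibrium pairs $(u_k,g_k)$ with $u_k\to\bar u$ in $L^2(\Omega;\mathbb R^m)$ and $g_k\to0$ uniformly.*

*In both cases,*

$$
|D^s_\delta u_k|\le R,\qquad\limsup_{k\to\infty}\int_\Omega W(D^s_\delta u_k)\le R\,|\Omega|\,\|D^s_\delta\bar u\|_{L^\infty}.\tag{4.8}
$$

*Proof.* By Proposition 2.1, $Q\in L^\iota$ for $1\le\iota<n/(n-1+s)$. Choose an open $U\Subset\Omega_{-2\delta}$ containing the supports of $\bar u$ and of $\bar v:=Q*\bar u$, and let $\mathcal Kf:=Q*f$.

For (1), take $q<2$ close to $2$, so that $\mathcal K$ maps $L^q(U)$ to $L^2$ by Young's inequality. For (2), take $q>n/(1-s)$, so that $\mathcal K$ maps $L^q(U)$ to $L^\infty$. In both cases $\mathcal K$ is compact, as one sees by approximating $Q$ in $L^\iota$ by test functions. Let $v_k$ and $f_k$ be given by Theorem 4.3.

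Choose $\psi\in C_c^\infty(\Omega_{-\delta})$ with $\psi=1$ on $U+B(0,\delta)$, and set

$$
u_k:=\psi\,\mathcal Pv_k,\qquad r_k:=Q*\big((1-\psi)\mathcal Pv_k\big).
$$

Then $u_k\in X$, and $u_k$ is smooth if $v_k$ is. The sequence $v_k$ is bounded in $H^1$ and converges to $\bar v$ in $L^2$, hence in $H^{1-s}$. Therefore $u_k\to\psi\mathcal P\bar v=\bar u$ in $L^2$.

We have $(1-\psi)\mathcal Pv_k=(1-\psi)\mathcal P(v_k-\bar v)$, and the support of $1-\psi$ is at distance at least $\delta$ from $U$. The decay of the kernel of $\mathcal P$ shows that $r_k\to0$ uniformly, together with all its derivatives. Moreover, $r_k=0$ on $U$, and

$$
Q*u_k=v_k-r_k .
$$

In particular, $r_k$ is compactly supported in $\Omega$, and $D^s_\delta u_k=\nabla v_k-\nabla r_k\in L^\infty\cap W^{1,1}$. The two terms have disjoint supports, so (4.8) holds after discarding finitely many $k$.

Once $|\nabla r_k|\le1$, we also have $DW(D^s_\delta u_k)=DW(\nabla v_k)-\nabla r_k$. Thus, for $\varphi\in C_c^\infty(\mathbb R^n;\mathbb R^m)$,

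$$
\int DW(D^s_\delta u_k):\nabla(Q*\varphi)\,dx=\int g_k\cdot\varphi\,dx,\qquad g_k:=Q*f_k+Q*\Delta r_k .
$$

Since $g_k\in L^2$, this identity extends by density to $\varphi\in H^s(\mathbb R^n)$, which gives (2.3). Finally, $g_k\to0$ in the required norm, because $\mathcal Kf_k\to0$ and $\Delta r_k\to0$ uniformly. ∎

## 5. Non-existence and asymptotic analysis

### 5.1. Non-existence of optimal controls

**Theorem 5.1 (Non-existence for the nonlocal problem).** *Let $s\in(0,1)$, $\delta>0$ and $\epsilon\in(0,\infty]$, and let Assumption 2.3 hold. Suppose that $0\ne u_{\rm des}\in C_c^\infty(\Omega_{-3\delta};\mathbb R^m)$ satisfies (2.1) and*

$$
\|D^s_\delta u_{\rm des}\|_{L^\infty}\le1,\qquad R\,|\Omega|\,\|D^s_\delta u_{\rm des}\|_{L^\infty}<\epsilon .
$$

*Then the infimum in Problem 2.4 is zero and is not attained. The same is true if only regular pairs are admitted. If $Z_{\rm ad}$ contains an $L^2$-ball about zero, it is also true if only smooth pairs are admitted.*

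*Proof.* Take the pairs of Theorem 4.4(2) with $\bar u=u_{\rm des}$. For the last assertion, take those of Theorem 4.4(1). Then $g_k\in Z_{\rm ad}$ for large $k$.

Applying (2.2) to $Q*u$ and using the nonlocal Poincaré inequality, we get $\inf_X\mathcal W^{\delta,s}_{g_k}\ge-C\|g_k\|_{L^2}^2$. Together with (4.8), this gives

$$
\limsup_{k\to\infty}\Big(\mathcal W_{g_k}^{\delta,s}(u_k)-\inf_X\mathcal W^{\delta,s}_{g_k}\Big)<\epsilon .
$$

So the pairs are admissible for large $k$, and $\mathcal F_{\delta,s}(u_k,g_k)\to0$.

A pair of zero cost would have to be $(u_{\rm des},0)$. But $DW(D^s_\delta u_{\rm des})=D^s_\delta u_{\rm des}$, so testing (2.3) with $u_{\rm des}$ would give $D^s_\delta u_{\rm des}=0$. This forces $u_{\rm des}=0$, a contradiction. ∎

### 5.2. Local problem formulation

As in [12], the local problem is posed on $\widetilde\Omega:=\Omega_{-\delta}$ for the limit $s\to1^-$, and on $\widetilde\Omega:=\Omega$ for the limit $\delta\to0^+$. Define $\mathcal W^{\rm loc}_g$ and $\mathcal F_{\rm loc}$ on $H^1_0(\widetilde\Omega;\mathbb R^m)$ by replacing $D^s_\delta$ with $\nabla$.

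A **regular local equilibrium pair** consists of $u\in H_0^1(\widetilde\Omega;\mathbb R^m)$ and $g\in L^2$ such that

$$
\nabla u\in L^\infty(\widetilde\Omega)\cap W^{1,1}(\widetilde\Omega),\qquad-\operatorname{div}DW(\nabla u)=g\quad\text{in }\widetilde\Omega.
$$

**Problem 5.2 (Local problem with equilibrium constraint).** Minimize $\mathcal F_{\rm loc}$ over the regular local equilibrium pairs with $g\in Z_{\rm ad}$ and $\mathcal W_g^{\rm loc}(u)\le\inf\mathcal W_g^{\rm loc}+\epsilon$.

The pair $(0,0)$ is admissible. The next estimate is the argument of [9] with a body force.

**Proposition 5.3 (Rigidity of local equilibria).** *Let $\widetilde\Omega$ be a star-shaped Lipschitz domain. There is a constant $C_*$ such that every regular local equilibrium pair satisfies $\|u\|_{H^1}\le C_*\|g\|_{L^2}$.*

*Proof.* Place the center of the star at the origin. The outer normal $\mathbf n$ then satisfies $x\cdot\mathbf n\ge0$ almost everywhere. Let $S:=DW(\nabla u)$. The vector field $W(\nabla u)x-S^T(\nabla u\,x)$ belongs to $W^{1,1}$, and

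$$
\operatorname{div}\big[W(\nabla u)x-S^T(\nabla u\,x)\big]=nW(\nabla u)+g\cdot(\nabla u\,x)-S:\nabla u .
$$

Since $u$ has zero trace, the trace of $\nabla u$ has the form $a\otimes\mathbf n$. The boundary flux is therefore $(x\cdot\mathbf n)\big(W(\nabla u)-S:\nabla u\big)$. This is nonpositive, by rank-one convexity and $W(0)=0$.

Using $\int S:\nabla u=\int g\cdot u$ and (2.2), we obtain

$$
nc\int|\nabla u|^2\le n\int W(\nabla u)\le\int g\cdot(u-\nabla u\,x)\le C\|g\|_{L^2}\|\nabla u\|_{L^2}.
$$

The Poincaré inequality completes the proof. ∎

### 5.3. Failure of convergence as $s\to1^-$ and as $\delta\to0^+$

We use the standard normalizations.

- For $s\to1^-$, the function $w_\delta$ is $c_{n,s}$ times a fixed cutoff equal to $1$ near the origin, where $c_{n,s}/(1-s)\to1/|B(0,1)|$; see [3].
- For $\delta\to0^+$, the kernel is $\delta^{-n}\rho_1(\cdot/\delta)$, where $\int\rho_1=n$; see [4].

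In both cases $\|Q\|_{L^1}=\|\rho\|_{L^1}/n\to1$.

**Theorem 5.4 (Failure of localization).** *Let $\epsilon\in(0,\infty]$, let Assumption 2.3 hold, and let $\widetilde\Omega$ be a star-shaped Lipschitz domain. Suppose that $0\neq u_{\rm des}\in C_c^\infty(\Omega;\mathbb R^m)$ satisfies (2.1) and*

$$
\|\nabla u_{\rm des}\|_{L^\infty}<\min\Big\{1,\frac\epsilon{R|\Omega|}\Big\}.
$$

*Consider either $\delta\to0^+$ with $s$ fixed, or $s\to1^-$ with $\delta$ fixed and $\operatorname{supp}u_{\rm des}\subset\Omega_{-3\delta}$. Then the value of Problem 2.4, over regular pairs or over all pairs, is eventually zero. The value of Problem 5.2 is at least*

$$
\frac\Lambda{\Lambda+C_*^2}\,\|u_{\rm des}\|_{L^2}^2>0 .
$$

*Moreover, any family of nonlocal admissible pairs that is optimal up to an error $o(1)$ converges in $L^2\times L^2$ to $(u_{\rm des},0)$. This limit does not satisfy the local equilibrium equation, even in the weak sense.*

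*Proof.* We have $\|D^s_\delta u_{\rm des}\|_{L^\infty}\le\|Q\|_{L^1}\|\nabla u_{\rm des}\|_{L^\infty}$. So in either limit the hypotheses of Theorem 5.1 eventually hold, and the nonlocal value is zero.

For a pair admissible in Problem 5.2, Proposition 5.3 and the Cauchy–Schwarz inequality give

$$
\|u_{\rm des}\|_{L^2}\le\|u-u_{\rm des}\|_{L^2}+C_*\|g\|_{L^2}\le\big(1+C_*^2/\Lambda\big)^{1/2}\,\mathcal F_{\rm loc}(u,g)^{1/2}.
$$

This is the stated lower bound.

Finally, pairs whose cost tends to zero converge to $(u_{\rm des},0)$. Since $|\nabla u_{\rm des}|<1$, the local equation for this pair reads $\Delta u_{\rm des}=0$. A nonzero compactly supported function cannot satisfy it. ∎

**Remark 5.5 (Smooth states).** If $Z_{\rm ad}$ contains an $L^2$-ball about zero, the same gap occurs when both problems are restricted to $C_c^\infty$ states.

## 6. Concluding remarks

For $n\ge3$ and $m\ge10$, smoothness and strong polyconvexity of the energy do not ensure existence or localization for equilibrium-constrained control. The walls are held in place by rapidly oscillating forces. The local problem pays for these forces, whereas in the nonlocal problem convolution with $Q$ makes their cost vanish for every $s<1$.

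Several questions remain open.

- Our construction uses nine components for a wall, and $W$ is not frame indifferent. It does not decide what happens in elasticity with $m=n\in\{2,3\}$.
- We have not shown that the equilibria are local minimizers. The corresponding problem for metastable states is therefore not settled here.
- The positive lower bound in Theorem 5.4 concerns regular local equilibria. We do not know the value of the local problem over all weak equilibria.

## References

[1] J. C. Bellido, J. Cueto and C. Mora-Corral, *Non-local gradients in bounded domains motivated by continuum mechanics: fundamental theorem of calculus and embeddings*, Adv. Nonlinear Anal. 12 (2023).

[2] J. C. Bellido, C. Mora-Corral and H. Schönberger, *Nonlocal gradients: fundamental theorem of calculus, Poincaré inequalities and embeddings*, J. London Math. Soc. 112 (2025), e70277.

[3] J. Cueto, C. Kreisbeck and H. Schönberger, *A variational theory for integral functionals involving finite-horizon fractional gradients*, Fract. Calc. Appl. Anal. 26 (2023); arXiv:2302.05569.

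[4] J. Cueto, C. Kreisbeck and H. Schönberger, *Γ-convergence involving nonlocal gradients with varying horizon: recovery of local and fractional models*, arXiv:2404.18509.

[5] J. Cueto and J. M. Siktar, *Localization for nonlocal gradient-based optimal control problems*, arXiv:2605.09220.

[6] S. Daneri and L. Székelyhidi Jr., *Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations*, Arch. Ration. Mech. Anal. 224 (2017), 471–514.

[7] C. De Lellis, G. De Philippis, B. Kirchheim and R. Tione, *Geometric measure theory and differential inclusions*, Ann. Fac. Sci. Toulouse Math. 30 (2021), 899–960.

[8] A. Guerra and R. Tione, *A singular minimizer of a smooth strongly polyconvex functional in two dimensions*, arXiv:2609.32404.

[9] R. J. Knops and C. A. Stuart, *Quasiconvexity and uniqueness of equilibrium solutions in nonlinear elasticity*, Arch. Ration. Mech. Anal. 86 (1984), 233–249.

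[10] C. Mooney and O. Savin, *Some singular minimizers in low dimensions in the calculus of variations*, Arch. Ration. Mech. Anal. 221 (2016), 1–22.

[11] S. Müller and V. Šverák, *Convex integration for Lipschitz mappings and counterexamples to regularity*, Ann. of Math. 157 (2003), 715–742.

[12] J. M. Siktar, *On convergence of solutions to nonlocal optimal control problems with quasi-minimization constraints*, arXiv:2607.21822.

[13] E. M. Stein, *Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals*, Princeton University Press, 1993.

[14] V. Šverák, *On Tartar's conjecture*, Ann. Inst. H. Poincaré Anal. Non Linéaire 10 (1993), 405–412.

[15] L. Székelyhidi Jr., *The regularity of critical points of polyconvex functionals*, Arch. Ration. Mech. Anal. 172 (2004), 133–152.

[16] A. Taheri, *Quasiconvexity and uniqueness of stationary points in the multi-dimensional calculus of variations*, Proc. Amer. Math. Soc. 131 (2003), 3101–3107.

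[17] G. B. Whitham, *Linear and Nonlinear Waves*, Wiley, 1974.
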